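# TRAINING DEEP LINEAR SELF-ATTENTION TO COUNT PATHS ACROSS INDEPENDENT SEGMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence proofs for attention mostly stop at one or two layers, or rely on shared weights, a curriculum, or very large width. We analyze gradient flow for a simplified transformer of arbitrary depth $L$. Its attention is linear, its queries and keys are computed from the input symbols, its value maps are fixed, and each position attends to the preceding segment of the input. It has no MLP, normalization or residual connections. The task is a multi-hop histogram: count the paths across segments that respect $L$ unknown relations on $d$ symbols.

Suppose that the segments are independent, that the count vectors of each segment span $\mathbb R^d$, and that any two symbols can occur together in each segment. We train $O(d^3)$ weights per layer jointly on the population loss of the final output. From almost every initialization, the network converges either to the exact target or to the zero function. From Gaussian initialization it reaches the target with probability tending to one as the scale of the readout tends to zero. With only one head per layer, both statements fail already at depth two. We do not bound the training time.

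## 1 INTRODUCTION

Depth lets a transformer compose simple operations into longer computations. Counting the tokens that stand in some relation to the current token is one such operation (Weiss et al., 2021). Weights that compose it many times are easy to write down. It is much less clear that gradient methods find them when only the final answer is supervised.

Anonymous (2023) studied a single counting step, the histogram task, for one linear attention head. Under an empirically checked assumption, that paper replaces the training loss by a Frobenius loss and solves the resulting two-layer linear network. Other single-layer analyses include Zhang et al. (2024) and Goel et al. (2026). Results for deeper models use staged training (Nichani et al., 2024), one layer applied repeatedly (Gatmiry et al., 2024), data that contain easier subtasks (Wang et al., 2025), or a mean-field limit (Gao et al., 2024).

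We study the composition of $L$ histogram tasks. The input is divided into segments. For a position in the last segment, the output is the number of ways to choose one position in each earlier segment so that consecutive symbols are related. For example, with the relation "less than or equal to" and the input $aab\,|\,bac\,|\,cab$, the outputs on the last segment are $[8,2,5]$. These targets span a space of dimension $d^{L+1}$. Our main network has at most $4Ld^3$ weights, so at large depth its linearization at initialization cannot represent all of them.

We prove global convergence for the simplified network of Section 2.2, in which each segment attends to the previous one. The segments must be independent and sufficiently rich. Strings of i.i.d. symbols cut into segments of length at least two qualify. Almost every trajectory whose loss ever falls below that of the zero function converges to the exact target. We know of no earlier convergence theorem for attention that combines arbitrary depth, separate weights in each layer, width independent of depth, and one gradient flow on the final output. The cited works allow features that we omit, such as softmax, so our result does not contain theirs.

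The proof reduces each query–key pair to a two-layer linear network. For counting tasks, these local problems fit together rigidly: at a second-order critical point of the reduced model, the coefficient of each path is either exactly correct or zero. The correlations between symbol counts then rule out partial solutions. These are the correlations that a Frobenius loss discards. Without them, the deep problem can have exponentially many partial solutions with no direction of negative curvature.

## 2 Preliminaries

### 2.1 Notations

The alphabet is $[d]=\{1,\dots,d\}$, with standard basis $e_1,\dots,e_d$. We write $\odot$ for the entrywise product and $P_U$ for the orthogonal projection onto $U$. Throughout, $m=L+1$.

A point is *second-order critical* if the gradient vanishes there and the Hessian is positive semidefinite. This property survives freezing some of the variables. It also passes through submersions: if $\theta$ is second-order critical for $f\circ\pi$ and $D\pi(\theta)$ is onto, then $\pi(\theta)$ is second-order critical for $f$. To see this, compose with a local right inverse of $\pi$.

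### 2.2 Transformers

An input is a string made of $m$ segments, with one-hot matrix $X$. The mask $S$ has $S_{tu}=1$ if position $u$ lies in the segment just before that of $t$, and $S_{tu}=0$ otherwise. This is the cross-segment part of the mask of Dai et al. (2019).

Layer $\ell$ has $k_\ell$ output channels, where $k_0=k_L=1$ and $k_\ell=k$ otherwise. Each channel holds one number per position. Starting from the all-ones vector $z_0^1$, the network computes

$$z_\ell^i=\sum_{j=1}^{k_{\ell-1}}\big(S\odot XW_\ell^{ij}X^T\big)\,z_{\ell-1}^j,\qquad y=z_L^1. \tag{1}$$

Head $(i,j)$ has score matrix $W^{ij}_\ell\in\mathbb R^{d\times d}$. It takes its values from channel $j$ and writes to channel $i$. We consider two parametrizations.

1. **Factored.** Here $W_\ell^{ij}=Q_\ell^i(K_\ell^j)^T$, and the query and key matrices $Q_\ell^i,K_\ell^j\in\mathbb R^{d\times r}$ are trained separately. Heads with the same $i$ share queries, and heads with the same $j$ share keys. The *readout* is $Q_L^1$.
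2. **Merged.** Each $W_\ell^{ij}$ is trained directly, like the score matrix in Anonymous (2023). The *readout* consists of the matrices $W_L^{1j}$.

Given a target output $y^*$, all weights $\theta$ follow the gradient flow $\dot\theta=-\nabla\mathcal L(\theta)$ of the population loss

$$\mathcal L(\theta)=\tfrac12\,\mathbb E\,\|y-y^*\|^2 .$$

We write $\mathcal L_0=\frac12\mathbb E\|y^*\|^2$ for the loss of the zero function.

## 3 From deep self-attention to tensor trains for histograms

### 3.1 Multi-Hop Histogram Tasks

A task is given by matrices $M_1,\dots,M_L\in\mathbb R^{d\times d}$. It assigns to a path of symbols $\mathbf b=(b_1,\dots,b_m)$ the weight

$$T^*(\mathbf b)=\prod_{\ell=1}^LM_\ell(b_{\ell+1},b_\ell).$$

Let $c_\ell\in\mathbb R^d$ count the symbols in segment $\ell$. At a position of the last segment that holds symbol $a$, the target is

$$y^*=\sum_{b_1,\dots,b_L}T^*(b_1,\dots,b_L,a)\,c_{1,b_1}\cdots c_{L,b_L}. \tag{2}$$

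It is zero at the other positions. When the $M_\ell$ have entries in $\{0,1\}$, this counts paths. The equality, less-than and threshold relations of Anonymous (2023) may be combined in any order. We assume $T^*\neq0$ and put $\rho=\max_\ell\operatorname{rank}M_\ell\le d$.

### 3.2 Transformer Constructions for Multi-Hop Histograms

Take $W_\ell^{11}=M_\ell$ and set all other heads to zero. Layer $\ell$ then counts the paths of length $\ell$, and the network computes (2). The factored model can do the same whenever $r\ge\rho$. So one head per layer suffices to represent the task. Proposition 4.2 shows that it does not suffice for training.

### 3.3 Reduction to Tensor Trains

We make the following assumption about the data throughout.

**Assumption 3.1.** *The segments are independent. The matrices $H_\ell=\mathbb E[c_\ell c_\ell^T]$ for $\ell\le L$, and $H_m=\operatorname{Diag}(\mathbb E c_m)$, are finite and positive definite.*

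Let $\mathcal H_\ell$ be $\mathbb R^d$ with inner product $H_\ell$. Tensor products of these spaces carry the product inner product, and all tensor norms and projections refer to it. We abbreviate $\mathcal H_1\otimes\dots\otimes\mathcal H_\ell$ by $\mathcal H_{\le\ell}$, and similarly for other ranges. An empty product is $\mathbb R$.

Let $W_\ell(a,b)$ be the $k_\ell\times k_{\ell-1}$ matrix with entries $W_\ell^{ij}(a,b)$.

**Lemma 3.1.** *The network computes (2) with $T^*$ replaced by*

$$T(\mathbf b)=W_L(b_m,b_L)\cdots W_1(b_2,b_1),$$

*and $\mathcal L=\frac12\|T-T^*\|^2$.*

*Proof.* By induction, layer $\ell$ vanishes on the first $\ell$ segments. Expanding (1) on the last segment and grouping positions by symbol gives the first claim. With $E=T-T^*$, independence gives

$$2\mathcal L=\sum_a\mathbb E[c_{m,a}]\sum_{\mathbf b,\mathbf b'\in[d]^L}E(\mathbf b,a)E(\mathbf b',a)\prod_{\ell\le L}H_\ell(b_\ell,b'_\ell)=\|E\|^2.\qquad\square$$

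In particular, a network with zero loss is correct on all inputs, whatever their segment lengths.

In the factored model, let $Q_\ell(b)\in\mathbb R^{k_\ell\times r}$ have as its $i$-th row the $b$-th row of $Q^i_\ell$. Define $K_\ell(b)\in\mathbb R^{k_{\ell-1}\times r}$ likewise. Then $W_\ell(a,b)=Q_\ell(a)K_\ell(b)^T$. Grouping the factors by symbol gives

$$T(\mathbf b)=A_m(b_m)\cdots A_1(b_1), \tag{3}$$

where

$$A_1(b)=K_1(b)^T,\qquad A_\ell(b)=K_\ell(b)^TQ_{\ell-1}(b)\quad(2\le\ell\le L),\qquad A_m(b)=Q_L(b).$$

This is a tensor train with cores $A_\ell$ (Oseledets, 2011).

Call $\theta$ *regular* if, for all $2\le\ell\le L$ and all $b$, at least one of $K_\ell(b)$ and $Q_{\ell-1}(b)$ has rank $r$. Different matrices $A_\ell(b)$ depend on disjoint sets of weights. So at a regular point, the map from weights to cores is a submersion. In the merged model we call every point regular.

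## 4 Convergence Analysis of Deep Linear Self-Attention

**Theorem 1.** *Let $L\ge1$ be arbitrary. Suppose that Assumption 3.1 and one of the following conditions hold.*

* **(a)** *The model is factored, with $r\ge\rho$ and $k\ge2r-1$. The $M_\ell$ have nonnegative entries, and $H_1,\dots,H_L$ have positive entries.*
* **(b)** *The model is as in (a), and the $M_\ell$ are arbitrary real matrices. The tuple $(H_1,\dots,H_L)$ avoids a certain measure-zero set of tuples of symmetric matrices, which depends only on the task.*
* **(c)** *The model is merged, with $k>\rho$. The $M_\ell$ have nonnegative entries, and $\operatorname{Var}(c_{\ell,b})\le(\mathbb Ec_{\ell,b})^2/(6L^2)$ for all $\ell\le L$ and all $b$.*

*Then:*

1. *Every gradient flow trajectory converges. For almost every initialization, the limit has $T=T^*$ or $T=0$. In particular, almost every trajectory whose loss ever falls below $\mathcal L_0$ converges to $T=T^*$.*
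2. *Draw the weights as independent centered Gaussians with any fixed positive variances, and multiply the readout by $\varepsilon>0$. The probability of converging to $T=T^*$ tends to $1$ as $\varepsilon\to0$.*

*Proof.* We use two standard facts about gradient flows of polynomials.

* A bounded trajectory converges to a critical point (Łojasiewicz, 1984).
* The initial points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a set of measure zero (Lee et al., 2016; for flows and non-isolated critical points, Bah et al., 2022).

By Lemma A.1 every trajectory is bounded. So every trajectory converges, and almost every limit is second-order critical.

Almost every limit is also regular. In the factored model, Lemma A.1 shows that the $k\times k$ matrices

$$D_{\ell,b}=Q_{\ell-1}(b)Q_{\ell-1}(b)^T-K_\ell(b)K_\ell(b)^T$$

are conserved. Such a matrix has rank $2r-1$ when $Q=[e_1,\dots,e_r]$ and $K=[e_{r+1},\dots,e_{2r-1},0]$, with basis vectors taken in $\mathbb R^k$. Its minors are polynomials, so it has rank at least $2r-1$ for almost every initialization. At the limit, the ranks of $Q_{\ell-1}(b)$ and $K_\ell(b)$ then sum to at least $2r-1$. Hence one of them equals $r$.

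Theorem 2 in the next section says that a regular second-order critical point has $T\in\{0,T^*\}$. Since the loss does not increase, part 1 follows.

For part 2, first take $\varepsilon=0$, so that the initial loss is $\mathcal L_0$. The gradient of $\mathcal L$ in the readout is then minus the gradient of $\langle T,T^*\rangle$, which is a linear function of the readout. This gradient is a polynomial in the other weights. It is not identically zero, because some weights give $T=T^*$. So it is almost surely nonzero, and the loss at time $1$ is below $\mathcal L_0$.

By continuous dependence on the initial point, the same is true of almost every draw for all small enough $\varepsilon$. Thus the probability that the loss at time $1$ is below $\mathcal L_0$ tends to $1$. For each $\varepsilon>0$ the initialization has a density, so part 1 applies. □

For invertible relations, such as equality and less-than, we also obtain an asymptotic rate and a statement for finite samples.

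**Proposition 4.1.** *In case (a) or (b), let $r=d$ and let every $M_\ell$ be invertible. For almost every initialization from which the flow converges to $T=T^*$, the following hold.*

1. *There are $C,\mu>0$, depending on the problem and the initialization, with $\mathcal L(t)\le Ce^{-\mu t}$.*
2. *Draw training strings independently. Almost surely, for all sufficiently large sample sizes, gradient flow on the empirical loss from the same initialization converges to $T=T^*$.*

The extra heads in Theorem 1 cannot be dropped, even for the simplest task and data.

**Proposition 4.2.** *Let $d=L=2$ and $M_1=M_2=I$. Let each segment consist of $n\ge500$ independent uniform symbols. Take $k=1$, in the merged model or in the factored model with $r\ge2$. There is a nonempty open set of initializations, with loss below $\mathcal L_0$, from which the loss stays bounded away from zero. Under the initialization of Theorem 1(2), the failure probability is bounded away from zero as $\varepsilon\to0$.*

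Both propositions are proved in the appendix. By Theorem 1, $k=3$ channels (with $r=2$ in the factored model) suffice for the task of Proposition 4.2.

**Remark 1.**

1. ***Data covered.*** For a segment of $n$ i.i.d. symbols with positive probabilities $p$, we have $H_\ell=n\operatorname{Diag}(p)+n(n-1)pp^T$. So the data condition of (a) holds for every $n\ge2$, and that of (c) holds for $n\ge6L^2/\min_bp_b$. In general, symbols within a segment may be dependent. A finite training set consisting of all concatenations from $m$ lists of segments also has independent segments.

2. ***Size.*** In the factored model, $r=d$ and $k=2d-1$ work for every task. This gives at most $4d^3$ weights per layer, at any depth.

3. ***Effect of co-occurrence.*** Suppose instead that all $H_\ell$ are diagonal, as for a Frobenius loss. Take $M_\ell=I$, $r=d$, $L\ge2$, and a nonempty proper subset $\Gamma\subset[d]$. For $b\in\Gamma$ use the cores $e_b,\ e_be_b^T,\dots,e_be_b^T,\ e_b^T$. For $b\notin\Gamma$ use zero cores. Call the resulting tensor $T_\Gamma$. For suitable $\gamma_b>0$,
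$$\mathcal L=\text{const}+\tfrac12\|T-T_\Gamma\|^2-\sum_{b\notin\Gamma}\gamma_b\,T(b,\dots,b).$$
The last sum vanishes to order $L+1\ge3$ at these cores. So all $2^d-2$ partial solutions are second-order critical.

## 5 Second-Order Critical Points

**Theorem 2.** *Under the hypotheses of Theorem 1, every regular second-order critical point of $\mathcal L$ has $T=T^*$ or $T=0$.*

We first split the target at a segment. Let $\phi^*_{\ell,b}\in\mathcal H_{<\ell}$ and $\psi^*_{\ell,b}\in\mathcal H_{>\ell}$ have entries

$$\prod_{j<\ell}M_j(b_{j+1},b_j)\qquad\text{and}\qquad\prod_{j\ge\ell}M_j(b_{j+1},b_j),$$

where $b_\ell=b$. Thus $\phi^*_{1,b}=\psi^*_{m,b}=1$, and

$$T^*=\sum_b\phi^*_{\ell,b}\otimes e_b\otimes\psi^*_{\ell,b}=\sum_{b,a}M_\ell(a,b)\,\phi^*_{\ell,b}\otimes e_b\otimes e_a\otimes\psi^*_{\ell+1,a}. \tag{4}$$

The first expression is valid for $\ell\le m$ and the second for $\ell\le L$. The *$\ell$-th unfolding* of a tensor is that tensor viewed as a matrix in $\mathcal H_{\le\ell}\otimes\mathcal H_{>\ell}$. By (4), the $\ell$-th unfolding of $T^*$ has rank at most $\operatorname{rank}M_\ell$.

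Fix a regular second-order critical point and put $R=T^*-T$. For each model we will define subspaces $U_\ell\subset\mathcal H_{\le\ell}$ and $V_\ell\subset\mathcal H_{\ge\ell}$, with $U_0=V_{m+1}=\mathbb R$. We then set

$$\phi_{\ell,b}=P_{U_{\ell-1}}\phi^*_{\ell,b},\qquad \psi_{\ell,b}=P_{V_{\ell+1}}\psi^*_{\ell,b}.$$

In both models we show that $T$ is the projection of $T^*$ onto $U_{\ell-1}\otimes\mathcal H_\ell\otimes V_{\ell+1}$. Because the inner product is a product, this says

$$T=\sum_b\phi_{\ell,b}\otimes e_b\otimes\psi_{\ell,b}\qquad(1\le\ell\le m). \tag{5}$$

### 5.1 The Factored Model

By regularity, the cores are second-order critical for the loss as a function of the cores. Let $U_\ell$ be spanned by the coordinates of $A_\ell(b_\ell)\cdots A_1(b_1)$, each viewed as a tensor indexed by $(b_1,\dots,b_\ell)$. Let $V_\ell$ be spanned in the same way by the coordinates of $A_m(b_m)\cdots A_\ell(b_\ell)$.

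**Step 1: one core.** As $A_\ell$ varies, $T$ ranges linearly over $U_{\ell-1}\otimes\mathcal H_\ell\otimes V_{\ell+1}$. The gradient in $A_\ell$ vanishes, so $R$ is orthogonal to this space. This is (5).

**Step 2: two cores.** Vary $A_\ell$ and $A_{\ell+1}$ together. Then $T=\sum_{i\le r}u_i\otimes w_i$, where

* $(u_i)$ depends linearly on $A_\ell$ and ranges over all $r$-tuples in $U_{\ell-1}\otimes\mathcal H_\ell$;
* $(w_i)$ depends linearly on $A_{\ell+1}$ and ranges over all $r$-tuples in $\mathcal H_{\ell+1}\otimes V_{\ell+2}$.

Up to a constant, the loss is $\frac12\|\sum_iu_i\otimes w_i-\widetilde T\|^2$, where

$$\widetilde T=(P_{U_{\ell-1}}\otimes I\otimes I\otimes P_{V_{\ell+2}})\,T^*.$$

This is a two-layer linear network of width $r$, whose target has rank at most $\rho\le r$. Lemma A.2(2) gives $T=\widetilde T$. By (4),

$$T=\sum_{b,a}M_\ell(a,b)\,\phi_{\ell,b}\otimes e_b\otimes e_a\otimes\psi_{\ell+1,a}\qquad(1\le\ell\le L). \tag{6}$$

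**Step 3: each path is exact or absent.** Fix a path $\mathbf b$ with $T(\mathbf b)\ne0$, and define the numbers

$$f_\ell=\phi_{\ell,b_\ell}(b_1,\dots,b_{\ell-1}),\qquad g_\ell=\psi_{\ell,b_\ell}(b_{\ell+1},\dots,b_m).$$

Note that $f_1=g_m=1$. Reading off the entry $\mathbf b$ in (5) and (6) gives

$$f_\ell\, g_\ell=T(\mathbf b)=f_\ell\,M_\ell(b_{\ell+1},b_\ell)\,g_{\ell+1}.$$

Since $T(\mathbf b)\neq0$, we may cancel $f_\ell$. So $g_\ell=M_\ell(b_{\ell+1},b_\ell)g_{\ell+1}$ for every $\ell\le L$, and $T(\mathbf b)=g_1=T^*(\mathbf b)$. We have shown

$$T(\mathbf b)\in\{0,\,T^*(\mathbf b)\}\quad\text{for every path }\mathbf b. \tag{7}$$

**Step 4: no partial solutions.** Suppose that $T\ne0$ and $R\ne0$. Choose symbols $a,a'$ for which the tensors $F=T(\cdot,a)$ and $G=R(\cdot,a')$ in $\mathcal H_{\le L}$ are nonzero. Equation (5) with $\ell=m$ says that $T(\cdot,b)=P_{U_L}T^*(\cdot,b)$ for every $b$. Hence $F\in U_L$ and $G\perp U_L$, so

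$$0=\langle F,G\rangle=\sum_{\mathbf b,\mathbf b'\in[d]^L}F(\mathbf b)\,G(\mathbf b')\prod_{\ell=1}^LH_\ell(b_\ell,b'_\ell). \tag{8}$$

By (7), $F$ and $G$ are obtained from $T^*(\cdot,a)$ and $T^*(\cdot,a')$ by setting some entries to zero.

In case (a), every term of (8) is nonnegative and some term is positive. This is a contradiction.

In case (b), the task allows only finitely many pairs $(F,G)$. For each pair, the right side of (8) is a polynomial in $(H_1,\dots,H_L)$. At $H_\ell=x_\ell x_\ell^T$ it is the product of two nonzero multilinear forms in $x_1,\dots,x_L$, so it is not the zero polynomial. We define the exceptional set to be the union of the zero sets of these finitely many polynomials. Outside it, (8) is impossible. □

### 5.2 The Merged Model

Let $\Phi_{\ell,b}\subset\mathcal H_{<\ell}$ be spanned by the coordinates of $W_{\ell-1}(b,b_{\ell-1})\cdots W_1(b_2,b_1)$. Let $\Psi_{\ell,b}\subset\mathcal H_{>\ell}$ be spanned by those of $W_L(b_m,b_L)\cdots W_\ell(b_{\ell+1},b)$. Here $\Phi_{1,b}=\Psi_{m,b}=\mathbb R$. Put

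$$U_\ell=\sum_b\Phi_{\ell,b}\otimes e_b,\qquad V_\ell=\sum_be_b\otimes\Psi_{\ell,b}.$$

The *slice* $T_{\ell,b}$, obtained by fixing $b_\ell=b$ in $T$, lies in $\Phi_{\ell,b}\otimes\Psi_{\ell,b}$.

**Step 1: proof of (5).** As $W_\ell$ varies, $T$ ranges linearly over $U_\ell\otimes V_{\ell+1}$. Hence

$$T=(P_{U_\ell}\otimes P_{V_{\ell+1}})T^*.$$

Since $U_1=\mathcal H_1$ and $V_m=\mathcal H_m$, this gives (5) for $\ell=1$ and $\ell=m$. It also shows that every unfolding of $T$ has rank at most $\rho<k$.

Now let $2\le\ell\le L$, and vary only $W_{\ell-1}(b,\cdot)$ and $W_\ell(\cdot,b)$. This changes only the slice $T_{\ell,b}=\sum_{i\le k}u_i\otimes w_i$, where the $u_i$ range freely over $U_{\ell-1}$ and the $w_i$ over $V_{\ell+1}$. The slice is a submatrix of an unfolding, so its rank is below $k$. Lemma A.2(1) gives $R\perp U_{\ell-1}\otimes e_b\otimes V_{\ell+1}$. This holds for all $b$, and $T\in U_{\ell-1}\otimes\mathcal H_\ell\otimes V_{\ell+1}$, so (5) follows.

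In particular $T_{\ell,b}=\phi_{\ell,b}\otimes\psi_{\ell,b}$. Therefore

$$\phi_{\ell,b}\ne0\text{ and }\psi_{\ell,b}\ne0\quad\Longrightarrow\quad\phi_{\ell,b}\in\Phi_{\ell,b}\text{ and }\psi_{\ell,b}\in\Psi_{\ell,b}. \tag{9}$$

Assume from now on that $T\ne0$.

**Step 2: if $\phi^*_{\ell,b}\ne0$, then $\phi_{\ell,b}\ne0$.** For $j\le L$, identify a tensor in $\mathcal H_{\le j}$ with the random variable obtained by evaluating it on $c_1,\dots,c_j$. This is an isometry into $L^2$. Let $\delta_j$ be the squared distance from the constant $1$ to $U_j$, so that $\delta_0=0$. Put $\eta=1/(6L^2)$.

A nonzero $\phi^*_{\ell,b}$ has positive mean $\nu$. The variable $\phi^*_{\ell,b}/\nu$ is a convex combination of monomials in the counts, each normalized to have mean one. By independence, each such monomial has variance at most $(1+\eta)^L-1\le2L\eta$. Convexity and the Pythagorean theorem give

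$$\|\phi_{\ell,b}/\nu-1\|^2=\|P_{U_{\ell-1}}(\phi^*_{\ell,b}/\nu-1)\|^2+\delta_{\ell-1}\le2L\eta+\delta_{\ell-1}. \tag{10}$$

For a nonzero random variable $f$, the squared distance from $1$ to the line through $f$ is $s(f)=1-(\mathbb Ef)^2/\mathbb Ef^2$. For independent $f,g$ we have $1-s(fg)=(1-s(f))(1-s(g))$, and so $s(fg)\le s(f)+s(g)$. Also $s(c_{\ell,b})\le\eta$.

Since $T\ne0$, each $\ell\le L$ has a symbol $b$ with $T_{\ell,b}\ne0$. By (9), the variable $\phi_{\ell,b}\,c_{\ell,b}$ lies in $U_\ell$. With (10) this gives

$$\delta_\ell\le\delta_{\ell-1}+(2L+1)\eta.$$

So the right side of (10) is at most $(2L^2+3L)\eta\le5/6$ for all $\ell\le m$. As this is less than $1$, we get $\phi_{\ell,b}\ne0$ whenever $\phi^*_{\ell,b}\neq0$.

**Step 3: backward induction.** Call $(\ell,b)$ *used* if both $\phi^*_{\ell,b}$ and $\psi^*_{\ell,b}$ are nonzero. We claim that $\psi^*_{\ell,b}\in V_{\ell+1}$ for every used pair. This is trivial for $\ell=m$.

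Suppose it holds for $\ell+1$, and let $(\ell+1,a)$ be used. Then $\psi_{\ell+1,a}=\psi^*_{\ell+1,a}\ne0$, and $\phi_{\ell+1,a}\ne0$ by Step 2. So (9) gives $e_a\otimes\psi^*_{\ell+1,a}\in V_{\ell+1}$. If $(\ell,b)$ is used, then every nonzero term of

$$\psi^*_{\ell,b}=\sum_aM_\ell(a,b)\,e_a\otimes\psi^*_{\ell+1,a}$$

comes from a used pair $(\ell+1,a)$. This proves the claim.

At $\ell=1$ we get $\psi_{1,b}=\psi^*_{1,b}$ for all $b$. Now (4) and (5) give $T=T^*$. □

## 6 Additional related work

Baldi & Hornik (1989) classified the critical points of two-layer linear networks. Min et al. (2021) and Zhang & Peyré (2026) obtain convergence rates from the conserved imbalance, and our use of its rank to ensure regularity follows the idea of Min et al. Deep linear networks can have non-strict saddles at intermediate ranks (Achour et al., 2024). Accordingly, the almost-everywhere theorem of Bah et al. (2022) for three or more layers gives optimality only at some undetermined rank. For path counting, Theorem 2 leaves only the zero function. Furman et al. (2026) discuss how degenerate saddles allow a landscape without bad local minima to remain hard.

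The merged model is a gated deep linear network in the sense of Saxe et al. (2022), with counts as gates. Razin et al. (2022) study gradient flow on hierarchical tensor factorizations, with a focus on implicit regularization. Optimizing two neighboring cores of a tensor train is the idea behind the density matrix renormalization group (White, 1992). We use it only as an optimality condition. The new step is that this condition forces (7) for path-counting targets.

Among recent analyses of multi-layer transformers, Im et al. (2026) describe the early steps of training, and Ma & Sojoudi (2026) study the learning of graph search.

## 7 Conclusion

On independent and sufficiently rich segments, gradient flow from a Gaussian initialization with a small readout trains our simplified attention network to compose any number of histogram tasks, with high probability. The width does not grow with the depth. The proof works with the true loss and makes use of the correlations between counts.

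Several questions remain. We have not shown that the basin of the zero function has measure zero, and we have no explicit bound on the training time or the sample size. Trainable value matrices would break the conservation laws behind Lemma A.1. An unrestricted mask would destroy the product structure in Lemma 3.1. We do not know whether a version of (7) survives in that setting.

## A Appendix

### A.1 Additional Lemmas

Both models can be drawn as layered directed graphs, with a matrix $B_e$ on each edge $e$. The vertices $(\ell,b)$, for $1\le\ell\le m$, carry the spaces $\mathbb R^{k_{\ell-1}}$.

* In the merged model, the edge $(\ell,b)\to(\ell+1,a)$ carries $W_\ell(a,b)$.
* In the factored model, one extra vertex carrying $\mathbb R^r$ lies between levels $\ell$ and $\ell+1$. Its incoming edges carry the $K_\ell(b)^T$, and its outgoing edges carry the $Q_\ell(a)$.

In both cases, the entries of $T$ are exactly the products along paths from a source to a sink.

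The conservation law below is standard (Du et al., 2018). The boundedness argument is an elementary instance of the theory of Kempf & Ness (1979).

**Lemma A.1.** *At every vertex $x$ that is neither a source nor a sink, gradient flow conserves*

$$D_x=\sum_{e\text{ into }x}B_eB_e^T-\sum_{e\text{ out of }x}B_e^TB_e .$$

*Under Assumption 3.1, every trajectory is bounded and exists for all $t\ge0$.*

*Proof.* The tensor $T$ is unchanged if we multiply the incoming matrices on the left by an invertible $g$, and the outgoing matrices on the right by $g^{-1}$. Differentiating the loss at $g=I$ gives

$$\sum_{\text{in}}\dot B_eB_e^T=\sum_{\text{out}}B_e^T\dot B_e.$$

Adding the transpose gives $\dot D_x=0$.

By Lemma 3.1, $T$ is bounded along a trajectory. Suppose that $\|\theta(t_j)\|\to\infty$, and pass to a limit $\bar\theta$ of $\theta(t_j)/\|\theta(t_j)\|$. Then $\bar\theta\neq0$. By homogeneity, $T$ and all the $D_x$ vanish at $\bar\theta$.

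Choose an edge with a nonzero matrix at the earliest possible level. It starts at a source, since otherwise $D_x=0$ at its tail would force a nonzero incoming edge. Sources are one-dimensional, so this matrix is a nonzero vector.

Now suppose that a nonzero vector $z$ lies in the range of an edge entering an internal vertex $x$. Since $D_x=0$,

$$\sum_{\text{out}}\|B_ez\|^2=\sum_{\text{in}}\|B_e^Tz\|^2>0 .$$

So some outgoing edge maps $z$ to a nonzero vector. Continuing, we reach a sink along a path with nonzero product. This contradicts $T(\bar\theta)=0$. □

The next lemma is classical (Baldi & Hornik, 1989; Burer & Monteiro, 2003).

**Lemma A.2.** *Let $U,V$ be finite-dimensional inner product spaces, and let $h$ be a smooth function on $U\otimes V$. Suppose that $(u_i,w_i)_{i\le r}$ is second-order critical for $h(Z)$, where $Z=\sum_iu_i\otimes w_i$.*

1. *If $\operatorname{rank}Z<r$, then $Dh(Z)=0$.*
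2. *If $h(Z)=\frac12\|Z-Z^*\|^2$ and $\operatorname{rank}Z^*\le r$, then $Z=Z^*$.*

*Proof.* If $\operatorname{rank}Z<r$, one of the two families is linearly dependent. By symmetry, let $\sum_i\lambda_iw_i=0$ with $\|\lambda\|=1$. Given $u\in U$ and $w\in V$, replace $(u_i,w_i)$ by $(u_i+s\lambda_iu,\ w_i+t\lambda_iw)$. This changes $Z$ by

$$t\Big(\sum_i\lambda_iu_i\Big)\otimes w+st\,u\otimes w .$$

At $s=t=0$, the Hessian in $(s,t)$ has $ss$ entry $0$ and $st$ entry $Dh(Z)[u\otimes w]$. It is positive semidefinite, so the latter entry vanishes. This proves part 1.

For part 2, only the case $\operatorname{rank}Z=r$ remains. The first-order conditions say that the column and row spaces of $Z^*-Z$ are orthogonal to those of $Z$. Hence $\operatorname{rank}Z^*=r+\operatorname{rank}(Z^*-Z)$, which forces $Z=Z^*$. □

### A.2 Proof of Proposition 4.1

As in the proof of Theorem 1, we may assume that the limit $\theta_\infty$ is regular. Invertible matrices have no zero rows or columns, so all $\phi^*_{\ell,b}$ and $\psi^*_{\ell,b}$ are nonzero. By (4), every unfolding of $T^*$ has rank $d=r$.

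The tensors whose unfoldings all have rank $r$ form a smooth embedded manifold. Near any cores representing such a tensor, (3) is a submersion onto this manifold (Holtz et al., 2012; Uschmajew & Vandereycken, 2013). By regularity, so is $\theta\mapsto T$ near $\theta_\infty$.

Put $E=T-T^*$. A chord of a smooth manifold is tangent to it up to a quadratic error. So there is a constant $C$ such that, for every $\theta$ in a ball around $\theta_\infty$, some vector $v$ satisfies

$$\|v\|\le C\|E\|,\qquad DT(\theta)v=E+O(\|E\|^2).$$

Let $\mathcal L'=\frac12\langle E,\mathcal GE\rangle$, where $\mathcal G$ is self-adjoint with spectrum in $[1/2,2]$. On a smaller ball, independent of $\mathcal G$,

$$\langle\nabla\mathcal L',v\rangle=2\mathcal L'+O(\|E\|^3)\ge\mathcal L'.$$

Since $\|E\|\le2\sqrt{\mathcal L'}$, we get $\|\nabla\mathcal L'\|\ge\sqrt{\mathcal L'}/(2C)$ on this ball. While the flow of $\mathcal L'$ stays in the ball, its loss therefore decays at rate at least $1/(4C^2)$. It also travels a distance of at most $4C\sqrt{\mathcal L'}$, with $\mathcal L'$ evaluated at its starting point. So a flow that comes close enough to $\theta_\infty$ never leaves the ball, and it converges exponentially to $T=T^*$.

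Taking $\mathcal G=I$ proves part 1. The empirical loss has the form $\mathcal L'$, with $\mathcal G\to I$ almost surely by the law of large numbers. Choose a time at which the population flow is close enough to $\theta_\infty$. By continuous dependence on $\mathcal G$, the empirical flow is also close enough at that time, for all large samples. This proves part 2. □

### A.3 Proof of Proposition 4.2

With $k=1$, the outputs for the two query symbols form the vector $\sum_bc_{2,b}Y_bc_1$. Here $Y_b=W_2(\cdot,b)W_1(b,\cdot)$ can be any $2\times2$ matrix of rank at most one. Put

$$\mathbf 1=(1,1)^T,\quad \sigma=(1,-1)^T,\quad u_b=Y_b\mathbf 1,\quad w_b=Y_b\sigma,\quad u_\pm=u_1\pm u_2,\quad w_\pm=w_1\pm w_2.$$

Write $c_\ell=(n\mathbf 1+\xi_\ell\sigma)/2$, where the $\xi_\ell$ are independent with mean $0$ and variance $n$. The output vector is then

$$\tfrac14\big(n^2u_++n\xi_2u_-+n\xi_1w_++\xi_1\xi_2w_-\big).$$

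The target has $Y_b=e_be_b^T$. So the loss is a positive multiple of

$$J=n\|u_+-\mathbf 1\|^2+\|u_--\sigma\|^2+\|w_+-\sigma\|^2+\tfrac1n\|w_--\mathbf 1\|^2,$$

where the norms are Euclidean.

We claim that $J<3$ implies $\det(u_1,u_2)\ne0$. If $J<3$, then $\|u_+-\mathbf 1\|^2<0.006$. Suppose the determinant vanishes.

* If $u_1=0$ or $u_2=0$, then $u_-=\pm u_+$. So $J\ge(2-0.08)^2>3$.
* Otherwise $u_1$ and $u_2$ are parallel, and each $w_b$ is a multiple of $u_b$. So $u_-$ and $w_+$ lie on the line through $u_+$. The squared distance from $\sigma$ to this line is $2-\langle\sigma,u_+\rangle^2/\|u_+\|^2>1.9$. Hence $J>3.8$.

This proves the claim. The open set

$$\Omega=\{J<3,\ \det(u_1,u_2)<0\}$$

is therefore invariant under the flow. The target has determinant $1$, so $J$ is bounded away from zero on $\Omega$. The zero function has $J>2n>3$.

To see that $\Omega$ is nonempty, take

$$u_1=(0.45,0.55)^T,\qquad u_2=(0.55,0.45)^T,\qquad w_1=-10u_1,\qquad w_2=10u_2.$$

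The determinant is negative, and $J=2.42+242/n<3$.

For the last statement, take a point of $\Omega$, set its readout to zero, and multiply its other weights by $\lambda$. The tensor $T$ is homogeneous of degree $j$ in those other weights, where $j=1$ in the merged model and $j=3$ in the factored model. Change variables by dividing those weights by $\lambda$, multiplying the readout by $\lambda^j$, and multiplying time by $\lambda^{2j}$. As $\lambda\to\infty$, the flow converges on bounded time intervals to the flow in which only the readout is trained.

That limiting flow minimizes a convex quadratic, so it enters the set of readouts with $J<3$ in finite time. This set is convex and contains the original readout. By the claim, the determinant is negative on all of it. Hence, for large $\lambda$, the true flow enters $\Omega$.

The set of initial points whose flow enters $\Omega$ is open, and we have shown that it contains a point with zero readout. Its probability under the initialization of Theorem 1(2) therefore stays bounded away from zero as $\varepsilon\to0$. □
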